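# Good Lower Bounds Can Slow Down a Primal Potential-Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the number of primal steps of the potential-reduction algorithm of Herzel and Todd depends on the quality of its lower bounds on the optimal value. For a self-concordant barrier with parameter $K^2$, a sufficiently poor initial bound gives relative accuracy $\epsilon$ in $O(K\log(1/\epsilon))$ primal steps. Given the exact optimal value, the algorithm needs $\Omega(K^2\log(1/\epsilon))$ primal steps on a problem in the plane, however the step lengths are chosen. For large $K$ and small $\epsilon$, with the potential function held fixed, we determine the order of the worst case for every initial bound and for every sharpening of the constant used to update it.

## 1 Introduction

Herzel and Todd [7] give two methods for minimizing a linear function over a convex set with a self-concordant barrier of parameter $K^2$. For their path-following method they prove a bound of order $K\log(1/\epsilon)$. For their potential-reduction method, Algorithm B, they prove one of order $K^2\log(1/\epsilon)$. The second method needs a lower bound $z_0$ on the optimal value $z^*$, and it raises this bound whenever it comes near the central trajectory. We ask what the method gains from having good lower bounds. The answer is that, in the worst case, it loses a factor of $K$.

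We count primal steps, since only these call for a new Hessian and a new factorization. Let $\Delta$ be the optimality gap at the starting point, which is the analytic center, and write $z_0=z^*-\delta\Delta$. Let $\omega$ measure how aggressively the bound is updated: it is $1/200$ in [7], and it is about $K^2/2$ if the best valid estimate of the gap is used with the same potential function. We prove that, for $K$ large and $\epsilon$ below an absolute constant, the worst-case number of primal steps needed to reduce the gap to $\epsilon\Delta$ has order

$$K^2\log\Big(1+\frac{1}{\delta+\epsilon}\Big)+(K+\omega)\log\frac1\epsilon. \tag{1.1}$$

The upper bound holds for all step lengths that give the usual decrease of the potential. So does the lower bound, so no line search can change the order.

Expression (1.1) grows as the initial bound improves and as the update improves. With $\delta\ge K$, Algorithm B has the same worst-case order as the path-following method. With $\delta=0$ it is slower by a factor of order $K$, and this happens on one and the same problem.

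It has long been known in linear programming that cautious lower bounds can improve the *provable* complexity. The closest work is that of Shaw and Goldfarb [14], who obtain an $O(\sqrt nL)$ projective method from short steps and weakened bounds. Freund [5] and Gonzaga [6] obtain the same order by giving the objective a weight $n+O(\sqrt n)$ in the potential. These are upper bounds, and they leave open whether good lower bounds really do harm.

Lower bounds on iteration counts are due to Anstreicher [1] and Powell [13] for Karmarkar's method, to Bertsimas and Luo [2] for $O(\sqrt nL)$ potential-reduction methods, and to Todd and Ye [15] for long-step primal-dual methods. Powell's bound is linear in the number of constraints, for a particular start and line search. Ours has the full order $K^2\log(1/\epsilon)$ and holds from the analytic center for all step lengths. Our example has one quadratic constraint, however, and we make no such claim for linear programs. We know of no earlier determination of the dependence on $\delta$.

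Section 2 gives the sharp form of the gap estimate on which the update rests, and Section 3 states the algorithm. Section 4 proves the upper bound by charging primal steps to the central trajectory. Sections 5 and 6 analyze the example. It combines slow progress along a curved boundary, as in Powell [13] and Muramatsu [10], with repeated constraints, as in Deza, Nematollahi and Terlaky [3]. Section 7 collects the results.

## 2 Approximate Centers and the Optimal Value

We use the notation of [7]. The gradient and Hessian of $f$ at $x$ are $g_x$ and $H_x$, and

$$\|h\|_x:=(h^TH_xh)^{1/2},\qquad \|s\|_x^*:=(s^TH_x^{-1}s)^{1/2}.$$

**Definition 2.1** *For $K\ge1$, the set $\mathcal S_1(K)$ consists of the $C^3$ functions $f$ on a nonempty open convex set $\mathcal D_f$ that tend to infinity at its boundary, have positive definite Hessians, and satisfy*

$$|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|g_x\|_x^*\le K.$$

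These are the self-concordant barriers of Nesterov and Nemirovsky [12] with parameter $K^2$. The class is closed under restriction to affine sets, so we eliminate the equality constraints of [7] and consider

$$(P)\qquad z^*:=\min\{c^Tx: x\in\operatorname{cl}\mathcal D_f\},$$

where $c\neq0$ and $f\in\mathcal S_1(K)$. We assume that $\mathcal D_f$ is bounded, as it must be for the starting point of Algorithm B to exist. For $t\ge0$, let $x(t)$ minimize $tc^Tx+f(x)$, and put

$$\lambda(x,t):=\|tc+g_x\|_x^*.$$

We need three standard facts ([7], Proposition 3.2 and Theorem 2.1; [11], Theorem 4.1.13). For $x,y\in\mathcal D_f$,

$$g_x^T(y-x)\le K^2, \tag{2.1}$$

$$\|y-x\|_y\le\frac{\|y-x\|_x}{1-\|y-x\|_x}\quad\text{if }\|y-x\|_x<1, \tag{2.2}$$

$$\|x-x(t)\|_x\le\frac{\lambda(x,t)}{1-\lambda(x,t)}\quad\text{if }\lambda(x,t)<1. \tag{2.3}$$

When $\lambda(x,t)\le\beta\le1/9$, Theorem 7.1 of [7] bounds $t(c^Tx-z^*)$ by $K^2/(1-3\beta)$. Nesterov ([11], Theorem 4.2.7) has $K^2+\beta(\beta+K)/(1-\beta)$ for $\beta<1$. To know how far the update can be sharpened, we first find the best constant.

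**Theorem 2.1** *If $t>0$ and $\lambda(x,t)\le\beta\le1$, then*

$$t(c^Tx-z^*)\le\big(K+1-\sqrt{1-\beta}\,\big)^2. \tag{2.4}$$

*For every $K\ge1$ and $0<\beta\le1$, the right-hand side cannot be decreased, even in dimension one.*

**Proof.** Take $y\in\mathcal D_f$ with $y\ne x$, and set

$$\ell:=\|y-x\|_x,\qquad \psi(r):=f\big(x+r(y-x)/\ell\big),\qquad p:=\psi'(0).$$

Then $tc^T(x-y)\le(p+\beta)\ell$. Self-concordance says that $(\psi'')^{-1/2}$ is 1-Lipschitz. Since $\psi''(0)=1$, we get $\psi'(r)\ge p+r/(1+r)$, and (2.1) gives

$$\Big(p+\frac r{1+r}\Big)(\ell-r)\le K^2,\qquad 0\le r<\ell.$$

If $\ell\le K$, take $r=0$. This gives $(p+\beta)\ell\le K^2+\beta K$, which is enough because $1-\sqrt{1-\beta}\ge\beta/2$.

If $\ell>K$, take $1+r=(1+\ell)/(1+K)$. Then $\ell-r=K(1+r)$, and we obtain

$$(1+p)(1+\ell)\le(K+1)^2. \tag{2.5}$$

Hence

$$(p+\beta)\ell\le(K+1)^2+(1-\beta)-\Big[\frac{(K+1)^2}{1+\ell}+(1-\beta)(1+\ell)\Big].$$

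The bracket is at least $2(K+1)\sqrt{1-\beta}$, which proves (2.4).

For sharpness it suffices to treat $0<\beta<1$. Put $s:=\sqrt{1-\beta}$, $r_0:=1/s-1$ and $\ell:=(K+1)/s-1$. Define a $C^2$ function $\psi$ on $(-1,\ell)$ by

$$\psi'(r):=(K+1)s-\frac1{1+r}\quad(r\le r_0),\qquad \psi'(r):=\frac{K^2}{\ell-r}\quad(r\ge r_0).$$

Then $w:=(\psi'')^{-1/2}=\min\{1+r,(\ell-r)/K\}$, and $-1\le\psi'w\le K$.

Round off the corner of $w$ in a small neighborhood of $r_0$, obtaining a positive $C^1$ function $\tilde w\le w$ with $|\tilde w'|\le1$. Define $f$ by $f''=\tilde w^{-2}$, with $f'=\psi'$ near $\ell$. As the neighborhood shrinks, $\psi'-o(1)\le f'\le\psi'$ uniformly. Therefore $f'\tilde w\le K$. Where $f'$ is negative, it is at least $-1/(1+r)$, so $f'\tilde w\ge-1$. Thus $f\in\mathcal S_1(K)$.

Take $x=0$, $t=1$ and $c=-f'(0)-\beta$. Then $\lambda(x,t)=\beta$, and the gap $(f'(0)+\beta)\ell$ tends to $(K+1-s)^2$. $\square$

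For $p=0$, inequality (2.5) is Jarre's bound $K^2+2K$ on the radius of the domain about its center [9]. Hildebrand ([8], Remark 3.5) notes that such outer approximations also exist at other points.

## 3 The Potential-Reduction Algorithm

Throughout we keep the constants and the potential function of [7]:

$$\gamma:=\frac1{200},\qquad q:=\frac32K^2+\gamma,\qquad \phi(x,z):=q\log(c^Tx-z)+f(x).$$

We allow any update constant $\zeta$ with

$$\zeta_K:=\big(K+1-\sqrt{8/9}\,\big)^2\le\zeta\le\tfrac32K^2,$$

and we write

$$\omega:=q-\zeta,\qquad \theta:=\omega/q.$$

Note that $\gamma\le\omega\le K^2/2$ and $\theta\le1/3$.

**Algorithm B($\zeta$)**

**Step 0:** Set $x:=x_0$, the minimizer of $f$, and $z:=z_0\le z^*$.

**Step 1:** Set $t:=q/(c^Tx-z)$ and $d:=-H_x^{-1}(tc+g_x)$.

**Step 2 (primal step):** If $\lambda(x,t)\ge1/9$, choose $\alpha>0$ with $x+\alpha d\in\mathcal D_f$ and $\phi(x+\alpha d,z)\le\phi(x,z)-\gamma$. Set $x:=x+\alpha d$ and go to Step 1.

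**Step 3 (update):** If $\lambda(x,t)<1/9$, set $z:=c^Tx-\zeta/t$ and go to Step 1.

Algorithm B of [7] has $\zeta=3K^2/2$ and $\alpha=1/(10\|d\|_x)$. This $\alpha$ gives the required decrease by Proposition 9.1 of [7], and hence so does an exact line search. By a *run* we mean the sequence produced by any permitted choice of step lengths.

Theorem 2.1 shows that $z$ remains a lower bound on $z^*$, and that $\zeta_K$ is the least constant for which Step 3 is always valid. An update multiplies $c^Tx-z$ by $1-\theta$.

At a fixed $x$, the quantity $\lambda(x,t)^2$ is a quadratic in $t$ whose coefficients come from $H_x^{-1}c$ and $H_x^{-1}g_x$. A string of consecutive updates is therefore finite and needs no further linear algebra. This is why we count primal steps. Put

$$\Delta:=c^Tx_0-z^*,\qquad \delta:=(z^*-z_0)/\Delta.$$

For $0<\epsilon\le1/2$, let $N$ be the number of primal steps taken until $c^Tx-z^*\le\epsilon\Delta$ first holds.

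The argument of [7] gives the following bound, which we normalize so that $\delta$ does not appear.

**Proposition 3.1** *In every run, all iterates satisfy $c^Tx\le c^Tx_0$, and $N\le1+(q/\gamma)\log(1/\epsilon)$.*

**Proof.** Consider

$$\phi(x,z)-\phi(x_0,z)=q\log\frac{c^Tx-z}{c^Tx_0-z}+f(x)-f(x_0).$$

This is initially zero, and each primal step reduces it by at least $\gamma$. While it is nonpositive we have $c^Tx\le c^Tx_0$, because $f(x)\ge f(x_0)$. The fraction is then nonincreasing in $z$, so an update cannot increase the expression. Finally, the fraction is at least $(c^Tx-z^*)/\Delta$, which exceeds $\epsilon$ after $N-1$ primal steps. $\square$

## 4 The Central Trajectory and the Cost of an Update

We now measure the potential against its minimum for the current bound. Primal steps reduce this excess, and we show that updates add little to it.

Define $a(t):=c^Tx(t)$ and $v(t):=\|c\|^*_{x(t)}$. Differentiating $tc+g_{x(t)}=0$ gives $x'(t)=-H_{x(t)}^{-1}c$ and $(v^2)'=-\nabla^3f(x(t))[x',x',x']$. With Definition 2.1 and (2.1), this yields

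$$a'=-v^2,\qquad |v'|\le v^2,\qquad tv(t)\le K,\qquad \int_0^\infty v^2\,dt=\Delta. \tag{4.1}$$

Let $Z(t):=a(t)-q/t$. Since $q\ge3K^2/2$,

$$\max\Big\{\frac q{3t^2},\frac{v^2}2\Big\}\le Z'(t)=\frac q{t^2}-v^2\le\frac q{t^2}. \tag{4.2}$$

So $Z$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,z^*)$.

For $z<z^*$, the function $\phi(\cdot,z)$ has a minimizer, and its only stationary point is $x(t)$ with $Z(t)=z$. Hence $\Pi(z):=\min_x\phi(x,z)$ satisfies $\Pi(Z(t))=q\log(q/t)+f(x(t))$. Differentiating gives $\Pi'(Z(t))=-t$. The excess is

$$\Psi(x,z):=\phi(x,z)-\Pi(z)\ge0.$$

**Lemma 4.1** *If an update is made at $(x,z)$, then $z=Z(\tau)$ for some $\tau>0$, and*

$$c^Tx\le a(\tau)+v(\tau),\qquad c^Tx-z\le(q+K)/\tau.$$

**Proof.** The update produces a strictly larger valid bound, so $z<z^*$ and $\tau$ exists. Let $t:=q/(c^Tx-z)$ and

$$e:=c^Tx-a(t)=Z(\tau)-Z(t).$$

By (2.3) and (2.2), $\|x-x(t)\|_{x(t)}\le1/7$. Hence $7e\le v(t)$.

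If $e\le0$, then $\tau\le t$ and $c^Tx\le a(t)\le a(\tau)$.

If $e>0$, then $\tau>t$, and (4.2) gives $a(t)-a(\tau)=\int_t^\tau v^2\le2e$. By (4.1), $7e\le v(t)\le v(\tau)+2e$. Therefore $c^Tx-a(\tau)\le3e\le v(\tau)$.

The second inequality follows from the first, since $a(\tau)-z=q/\tau$ and $v(\tau)\le K/\tau$. $\square$

**Proposition 4.1** *Let $\theta\le1/12$, and suppose that an update at $x$ replaces $z=Z(\tau)$ by $z_+$. Then $z_+=Z(\tau_+)$ with $\tau<\tau_+\le2\tau$, and*

$$\Psi(x,z_+)-\Psi(x,z)\le\int_\tau^{\tau_+}\big(v+24\,\theta\,t\,v^2\big)\,dt.$$

**Proof.** By Lemma 4.1, $z_+-z=\theta(c^Tx-z)\le2\theta q/\tau$. By (4.2),

$$Z\Big(\frac\tau{1-6\theta}\Big)-Z(\tau)\ge\frac{2\theta q}\tau.$$

So $\tau_+$ exists, and $\tau_+\le\tau/(1-6\theta)\le(1+12\theta)\tau\le2\tau$.

For $\tau\le t\le\tau_+$, the derivative of $\Psi(x,\cdot)$ at $Z(t)$ is

$$t-\frac q{c^Tx-Z(t)}=\frac{t\,(c^Tx-a(t))}{c^Tx-Z(t)}.$$

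When this is positive, the denominator is at least $q/t$. Since $Z'\le q/t^2$, it follows that

$$\Psi(x,z_+)-\Psi(x,z)\le\int_\tau^{\tau_+}\max\{c^Tx-a(t),0\}\,dt.$$

Lemma 4.1 and (4.1) give

$$c^Tx-a(t)\le v(\tau)+\int_\tau^tv^2\le v(t)+2\int_\tau^{\tau_+}v^2.$$

Integrate this and use $\tau_+-\tau\le12\theta\tau$. $\square$

It remains to add these increments. The use of the Cauchy–Schwarz inequality below to bound the length of the trajectory is familiar; compare Dvurechensky and Nesterov [4].

**Theorem 4.1** *Let $\delta>0$ and $\theta\le1/12$. In every run, the number of primal steps taken until $c^Tx-z\le\epsilon\Delta$ first holds is at most*

$$\frac1\gamma\Big[q\log\Big(1+\frac1\delta\Big)+(K+16\omega)\Big(1+\log\frac6\epsilon\Big)\Big].$$

*In particular, this bounds $N$.*

**Proof.** Since $\Pi(z_0)\ge q\log(\delta\Delta)+f(x_0)$, we have $\Psi(x_0,z_0)\le q\log(1+1/\delta)$. Each primal step reduces $\Psi$ by at least $\gamma$, and $\Psi$ is never negative.

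The intervals $[\tau,\tau_+]$ of successive updates do not overlap. If an update is made while $c^Tx-z>\epsilon\Delta$, then Lemma 4.1 gives

$$\tau_+\le\frac{2(q+K)}{\epsilon\Delta}\le t_2:=\frac{6K^2}{\epsilon\Delta}.$$

Put $t_1:=K^2/\Delta$. By (4.1),

$$\int_0^{t_1}v\,dt\le(t_1\Delta)^{1/2}=K,\qquad \int_0^{t_1}tv^2\,dt\le t_1\Delta=K^2.$$

On $[t_1,t_2]$ we use $v\le K/t$. By Proposition 4.1, the updates increase $\Psi$ by at most $(K+24\theta K^2)(1+\log(6/\epsilon))$ in total. Finally, $24\theta K^2\le16\omega$. $\square$

## 5 A Problem in the Plane

For $m\ge10^4$, let $(P_m)$ be the problem of minimizing $y$ over points $x=(u,y)$, with the barrier

$$f(u,y):=-\log(y-u^2)-m\log u-m\log(b-y),\qquad b:=3+2/m.$$

For integer $m$, this is the logarithmic barrier of one quadratic constraint and two linear constraints, the latter each repeated $m$ times. It belongs to $\mathcal S_1(K)$ whenever $K^2\ge2m+1$. We have

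$$z^*=0,\qquad x_0=(1,y_0),\qquad y_0=\Delta=1+2/m.$$

For a point $x$ and a multiplier $t>0$, define

$$h:=y-u^2,\qquad s:=b-y,\qquad W:=\frac{mh}{2u^2},\qquad \Gamma:=y\Big(t+\frac ms\Big).$$

Thus $y=u^2(1+2W/m)$. On the central trajectory, $W=1$ and $\Gamma=m/2+1$. The number $W$ measures the distance from the parabola, and $\Gamma-m/2$ measures how far ahead of $x$ the target $x(t)$ lies.

We begin by computing $d=(d_u,d_y)=-H_x^{-1}(tc+g_x)$. Put $\xi:=d_u/u$ and $\eta:=(d_y-2ud_u)/h$, so that $d_y=2u^2(\xi+W\eta/m)$. Then

$$\|d\|_x^2=\eta^2+m\Big(1+\frac1W\Big)\xi^2+\frac{m\,d_y^2}{s^2}, \tag{5.1}$$

and $d$ minimizes $(t+m/s)d_y-\eta-m\xi+\frac12\|d\|_x^2$. With

$$\sigma:=\frac{2u^2}m\Big(t+\frac ms+\frac{m\,d_y}{s^2}\Big),$$

the optimality conditions are

$$\eta=1-\sigma W,\qquad \xi=-\frac{W(\sigma-1)}{1+W}. \tag{5.2}$$

The definition of $\sigma$ can be rewritten as

$$\sigma\,(m/2+W)=\Gamma+m\,y\,d_y/s^2. \tag{5.3}$$

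Substituting (5.2) into $d_y$ and solving for $\sigma$, we get

$$\sigma-1=\frac{\dfrac{\Gamma}{m/2+W}-1+\dfrac{kW(1-W)}m}{1+k\Big(\dfrac{W^2}m+\dfrac W{1+W}\Big)},\qquad k:=\frac{4u^4}{s^2}. \tag{5.4}$$

The next lemma contains the reason for the slowdown. A straight step loses distance from the parabola in proportion to the square of its length. When the target is far ahead, the direction restores that distance only slowly.

**Lemma 5.1** *Let $10/\sqrt m\le\kappa\le1$. Starting from a point with $u\le1$ and $W\le2$, take $j$ steps $x\mapsto x+\alpha d$ within $\mathcal D_f$. At each step let $\alpha\ge0$ be arbitrary, and let $t$ be any multiplier for which*

$$\Gamma\ge(1+4\kappa)(m/2+2). \tag{5.5}$$

*If these steps reduce $y$ by a factor $e^{-\rho}$ with $\rho\ge\kappa/2$, then $j\ge m\kappa\rho/200$.*

**Proof.** Consider a step from a point with $u\le1$ and $W\le2$. There $s\ge2-2/m$, so $k\le1.1$. In (5.4), the denominator is at most 2 and the numerator is at least $4\kappa-2.2/m\ge2\kappa$. Hence $\sigma-1\ge\kappa$ and $\xi<0$.

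Put $p:=-\alpha\xi\in[0,1)$. The new point has $u_+=(1-p)u\le1$ and $h_+=h(1+\alpha\eta)-p^2u^2$. By (5.2), $\alpha W=p(1+W)/(\sigma-1)$, and therefore

$$W_+(1-p)^2=W-pW(1+W)+\frac{p(1-W^2)}{\sigma-1}-\frac m2p^2. \tag{5.6}$$

In particular,

$$0<W_+(1-p)^2\le W+\frac p\kappa-\frac m2p^2. \tag{5.7}$$

Since $W\le2$ and $1/\kappa\le\sqrt m/10$, this forces $p\le3/\sqrt m\le0.03$.

We check that $W_+\le2$. If $W\ge1$, then (5.6) gives $W_+(1-p)^2\le W(1-2p)$, so $W_+\le W$. If $W<1$, then (5.7) gives

$$W_+\le\frac{1+1/(2m\kappa^2)}{(0.97)^2}<2.$$

By induction, these estimates apply to all $j$ steps.

Now $W_+(1-p)^2\ge W_+-4p$, so (5.7) implies

$$\frac m2p^2\le W-W_++\frac{5p}\kappa.$$

Let $S$ be the sum of the $j$ values of $p$. Summing and using the Cauchy–Schwarz inequality,

$$\frac{mS^2}{2j}\le2+\frac{5S}\kappa. \tag{5.8}$$

From $y=u^2(1+2W/m)$ and $p\le0.03$ we get $\rho\le3S+4/m$. Also $4/m\le\kappa/8\le\rho/4$. Thus $S\ge\rho/4\ge\kappa/8$, and the right-hand side of (5.8) is at most $21S/\kappa$. We conclude that $j\ge m\kappa S/42\ge m\kappa\rho/200$. $\square$

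A good lower bound keeps the target far ahead at every step.

**Theorem 5.1** *Let $\delta\ge0$, $D:=\max\{\delta,1\}$ and $m:=K^2/(4D)$, and suppose that $m\ge10^4$. For $0<\epsilon\le1/2$, every run on $(P_m)$ has*

$$N\ge\frac{K^2}{6400}\log\Big(1+\frac1{\delta+\epsilon}\Big).$$

*This remains true if the primal steps need not reduce $\phi$, and if $z$ may be reset at any time to any number in $[z_0,z^*]$.*

**Proof.** Put $\epsilon':=\max\{\epsilon,\frac12\min\{\delta,1\}\}\le1/2$. As long as $y>\epsilon'\Delta$, we have $-z\le\delta\Delta\le2Dy$. Hence

$$\Gamma\ge\frac{qy}{y-z}\ge\frac q{3D}\ge2m.$$

So (5.5) holds with $\kappa=1/4$ until $y\le\epsilon'\Delta$ for the first time. Lemma 5.1, applied from $x_0$, gives

$$N\ge\frac{K^2}{3200\,D}\log\frac1{\epsilon'}.$$

It remains to see that $\log(1+1/(\delta+\epsilon))\le(2/D)\log(1/\epsilon')$. If $\delta\ge1$, then $\epsilon'=1/2$ and the left-hand side is at most $1/D$. If $\delta<1$, then $\epsilon'\le\delta+\epsilon$ and $1+1/\epsilon'\le(1/\epsilon')^2$. $\square$

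The theorem does not depend on overestimating the barrier parameter. We may add a variable $w$ with barrier term $-(K^2/3)\log(1-w^2)$. The least valid parameter is then of order $K^2$ for every $\delta$, and $w$ stays zero throughout the run.

## 6 The Steps Between Two Updates

We turn to the second term of (1.1). In this section $K\ge200$ and $m:=K^2/4$, so that $q=6m+\gamma$. We consider a run on $(P_m)$ with arbitrary $\delta$ and $\zeta$.

A *phase* consists of an update and the primal steps, possibly none, that follow it before the next update. It is *complete* if that next update is made. We write

$$\Gamma_z(y):=\frac{qy}{y-z}+\frac{my}{b-y}$$

for the value of $\Gamma$ used by the algorithm. This is increasing in $y$, because $z\le0$.

With $\bar m:=m/2+1$, the potential separates as

$$\phi(x,z)=\Phi_z(y)+E(W)+\text{constant}, \tag{6.1}$$

where

$$\Phi_z(y):=q\log(y-z)-\bar m\log y-m\log(b-y),\qquad E(W):=\bar m\log\frac{m+2W}{m+2}-\log W.$$

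Here $y\Phi_z'(y)=\Gamma_z(y)-\bar m$. The derivative $E'(W)$ has the sign of $W-1$, so $E\ge E(1)=0$. Also $E(W)\le W-1-\log W$.

**Lemma 6.1** *At a point where an update is made, $|W-1|\le1/8$ and $|\Gamma-m/2|\le\sqrt m/4$.*

**Proof.** By (5.1), $|\eta|<1/9$, and both $|\xi|$ and $|d_y|/s$ are less than $1/(9\sqrt m)$. Equations (5.2) give $W-1=\xi(1+W)-\eta$, whence $|W-1|\le1/8$. They then give $|\sigma-1|\le1/(4\sqrt m)$ and $\sigma W\le10/9$.

By Proposition 3.1, $y\le y_0\le s$. So (5.3) yields

$$|\Gamma-m/2|\le\frac{\sqrt m}8+\frac{10}9+\frac{\sqrt m}9\le\frac{\sqrt m}4.\qquad\square$$

We can now bound both the progress and the length of a phase. Put $\chi:=2\theta+1/\sqrt m$, and note that $16\chi<11$.

**Proposition 6.1** *Suppose that a phase begins at $x=(u,y)$.*

*(i) Every iterate $(u',y')$ of the phase has $y'\ge ye^{-16\chi}$.*

*(ii) If the phase is complete, $y\le1/2$ and $\theta\sqrt m\ge400$, then it contains at least $m\theta^2/320000$ primal steps.*

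**Proof.** Let $z$ be the bound after the update, and put $\Gamma^+:=\Gamma_z(y)$. The update multiplies the first term of $\Gamma$ by $1/(1-\theta)$. By Lemma 6.1,

$$\Gamma^+\le\frac{m/2+\sqrt m/4}{1-\theta}\le\min\{m,\ \bar me^\chi\}.$$

For $0<y'\le y$, the logarithms of the two terms of $\Gamma_z(y')$ have derivatives $1-y'/(y'-z)$ and $b/(b-y')$ with respect to $\log y'$. Both lie in $[1/2,2]$, since $y'/(y'-z)\le\Gamma^+/q\le1/6$ and $y'\le b/2$. Therefore

$$\Gamma^+e^{-2r}\le\Gamma_z(ye^{-r})\le\Gamma^+e^{-r/2},\qquad r\ge0. \tag{6.2}$$

(i) The potential decreases during the phase. By (6.1) and Lemma 6.1, $\Phi_z(y')-\Phi_z(y)\le E(W)\le1$. On the other hand, if $y'=ye^{-\rho}$ with $\rho>0$, then (6.2) gives

$$\Phi_z(y')-\Phi_z(y)\ge\bar m\int_0^\rho\big(1-e^{\chi-r/2}\big)\,dr.$$

The integrand is at least $-2\chi$ on $[0,2\chi]$, nonnegative on $[2\chi,4\chi]$, and at least $\chi/2$ afterwards. If $\rho>16\chi$, the right-hand side exceeds $2\bar m\chi^2>1$, a contradiction.

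(ii) Put $\kappa:=\theta/40$, so that $10/\sqrt m\le\kappa\le1/120$. Since $y\le1/2$, the second term of $\Gamma$ is at most $m/5$. By Lemma 6.1, the first term is at least $m/4$ before the update. Hence

$$\Gamma^+\ge\frac m2-\frac{\sqrt m}4+\frac{\theta m}4\ge\frac m2(1+19\kappa).$$

By (6.2) and monotonicity, $\Gamma_z(y')\ge\frac m2(1+16\kappa)$ whenever $y'\ge ye^{-\kappa}$. At such an iterate (5.5) holds, and Lemma 6.1 rules out an update. A complete phase must therefore reach a first iterate with $y'<ye^{-\kappa}$. By Lemma 5.1, this takes at least $m\kappa^2/200$ steps. $\square$

**Theorem 6.1** *There is an absolute constant $c_0>0$ with the following property. If $K\ge200$ and $\epsilon\le e^{-100}$, then, for every $\delta\ge0$ and every permitted $\zeta$, every run on $(P_{K^2/4})$ has*

$$N\ge c_0(K+\omega)\log(1/\epsilon).$$

**Proof.** Write $L:=\log(1/\epsilon)$ and $L_0:=\log(1+1/\delta)$, with $L_0=\infty$ if $\delta=0$.

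Suppose first that $L_0>L/24$. Then $\delta<1$, so Theorem 5.1 applies to this problem. Moreover,

$$\log\Big(1+\frac1{\delta+\epsilon}\Big)\ge\frac12\min\{L_0,L\}\ge\frac L{48}.$$

Since $K+\omega\le K^2$, the result follows.

Now let $L_0\le L/24$. Stop the run when $R:=\log(y_0/y)$ first reaches $L$. Before the first update, (6.1) gives $\Phi_{z_0}(y)\le\Phi_{z_0}(y_0)$. Hence $\bar mR\le qL_0+m\log2$, and so $R\le12L_0+2$. In a phase that begins with $y>1/2$, Proposition 6.1(i) gives $R\le12$.

Any other phase raises the largest value of $R$ reached so far by at most $16\chi$, and does not raise it at all unless it contains a primal step. Only the last phase can be incomplete. So the number of complete phases that begin with $y\le1/2$ and contain a primal step is at least

$$\frac{L-12L_0-12}{16\chi}-1\ge\frac{L-12L_0-23}{16\chi}\ge\frac L{64\chi}.$$

Put $r:=\theta\sqrt m$. Each of these phases contains at least $(1+r^2)/640000$ primal steps. This is trivial if $r<400$, and follows from Proposition 6.1(ii) otherwise. Finally,

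$$\frac{1+r^2}\chi=\sqrt m\,\frac{1+r^2}{1+2r}\ge\frac{\sqrt m+\theta m}4\ge\frac{K+\omega}{28}.\qquad\square$$

## 7 The Number of Primal Steps

The preceding results match up to absolute constants, which we have made no attempt to optimize.

**Theorem 7.1** *Let $\delta\ge0$ and $\zeta_K\le\zeta\le3K^2/2$, and put*

$$\mathcal N:=K^2\log\Big(1+\frac1{\delta+\epsilon}\Big)+(K+\omega)\log\frac1\epsilon.$$

*There are absolute constants $c_1,c_2>0$ such that:*

*(i) if $K\ge1$ and $\epsilon\le1/2$, every run of Algorithm B($\zeta$) on every problem $(P)$ has $N\le c_1\mathcal N$;*

*(ii) if $K\ge200$ and $\epsilon\le e^{-100}$, there is a problem $(P)$ in the plane on which every run has $N\ge c_2\mathcal N$.*

**Proof.** (i) If $\theta>1/12$, then $q<12\omega$, and Proposition 3.1 suffices. It also suffices if $\delta<\epsilon$, since then $\log(1/\epsilon)\le2\log(1+1/(\delta+\epsilon))$. In the remaining case we apply Theorem 4.1, noting that $\log(1+1/\delta)\le2\log(1+1/(\delta+\epsilon))$ when $\delta\ge\epsilon$.

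(ii) If $K^2\ge4\cdot10^4\max\{\delta,1\}$, use Theorem 5.1 or Theorem 6.1, according to which term of $\mathcal N$ is larger. Otherwise $\delta>1$, and the first term is at most $K^2/\delta<4\cdot10^4$. This is at most twice the second term, so Theorem 6.1 suffices. $\square$

The effect of better bounds can be seen on a single problem.

**Corollary 7.1** *Let $K\ge200$ and $\epsilon\le1/2$. On $(P_{K^2/4})$, for all permitted step lengths:*

*(i) with the original update and $z_0\le z^*-K\Delta$, we have $N=O(K\log(1/\epsilon))$;*

*(ii) with $z_0=z^*$, we have $N=\Theta(K^2\log(1/\epsilon))$;*

*(iii) with the sharp update $\zeta=\zeta_K$ and $\epsilon\le e^{-100}$, we have $N=\Theta(K^2\log(1/\epsilon))$ for every $z_0\le z^*$.*

**Proof.** Part (i) is Theorem 4.1 with $\omega=\gamma$ and $\delta\ge K$. The upper bounds in (ii) and (iii) are Proposition 3.1. The lower bounds are Theorems 5.1 and 6.1, since $q-\zeta_K\ge K^2/3$. $\square$

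Part (i) holds for every problem $(P)$, and it can be used without knowing $z^*$ or $\Delta$. Given any valid bound $z_0$, replace it by $z_0-K(c^Tx_0-z_0)$. Then $\delta\ge K$. By Theorem 4.1, the otherwise unchanged algorithm of [7] attains and certifies relative accuracy $\epsilon$ with $O(K\log(1/\epsilon))$ factorizations, with or without a line search.
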